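# ON THE PRICE OF DEPENDENCE IN ADAPTIVE LEARNING FOR PATTERN CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction and Summary.

A learning classifier has to follow a moving target whenever the law of the next pattern depends on time or on the preceding patterns. K. Tanaka [18] treated this problem by expanding the Bayes decision function in an orthonormal system. Each coefficient is then the conditional mean $c_n$, given the past, of an observable variable $Y_n$. He estimated it by the recursion $\hat c_n=\hat c_{n-1}+\gamma_n(Y_n-\hat c_{n-1})$, in the manner of V. Dupač [5]. His main theorem states that the error $u_n=\hat c_n-c_n$ tends to zero almost surely and in mean square, under a variance condition and

$$|c_{n+1}-c_n|^2\le\gamma_{n+1}M_n,\qquad \sum M_n<\infty,\qquad \sum\gamma_n=\infty,\qquad \sum\gamma_n^2<\infty .$$

By Hölder's inequality, these conditions admit a drift bound $|c_{n+1}-c_n|\le Ln^{-\omega}$ only if $\omega>3/4$. The gains must be fitted to the bound, and no almost sure rate is given.

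Later authors studied classification in changing environments [15], and the step sizes that give almost sure convergence to a fixed target [14]. Error bounds are known for targets depending on the past [1], and bounds optimal up to constants are known for nonrandom targets [9]. For independent observations, one can adapt to an unknown drift up to constant and logarithmic factors [13], by methods going back to [11] and [7]. Exact constants have been found for a nonrandom regression function, both when its smoothness is known ([3], [6], [10]) and, for expected losses, when it is unknown ([12], [19]). To our knowledge, the best almost sure constant for adaptive tracking has not been determined, and it was not known whether dependence affects it.

This paper answers both questions for power bounds on the drift. Suppose that the conditional variances have a known bound $\sigma^2$, and that a conditional moment of type $y^2\log(1+|y|)$ is bounded. For $L>0$ and $0<\omega<3/2$, put

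$$h_n=\{(6-4\omega)\sigma^2Ln^{-\omega}\log n\}^{1/3},\qquad \Gamma=\tfrac12(1+\sqrt2)^{\sqrt2}=1.7389\ldots \tag{1.1}$$

Call an algorithm *adaptive* if, for every pair $(L,\omega)$, the corresponding drift bound implies $u_n=O(h_n)$ almost surely. For a fixed pair, we prove that the infimum over algorithms of the worst almost sure value of $\limsup|u_n|/h_n$ is as follows.

| | independent patterns | dependent patterns |
|---|---|---|
| all algorithms | $1$ | $1$ |
| adaptive algorithms | $1$ | $\Gamma^{1/3}=1.2025\ldots$ |

Thus neither dependence nor adaptivity raises the constant by itself, but together they do. A target that depends on the past can begin to rise many times, continue only when the noise conceals the rise, and return otherwise. The returns leave traces in the data. The number $\Gamma$ is the value of a variational problem that balances these two effects.

Our algorithm also converges almost surely for every drift of order $o(1/\log n)$, under the variance bound alone. It differs from Tanaka's recursion. It has the optimal order at all pairs $(L,\omega)$, and it comes arbitrarily near the optimal constants at finitely many prescribed pairs with distinct exponents. The lower bounds are proved for one orthonormal function, with conditionally normal observations. We do not treat mean square convergence, or the irregular drift bounds that [18] also permits.

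The new result is the second row of the table. The first row is a sequential analogue of the theorem of A. P. Korostelev [10], whose triangular weights we use. We also use the influence function of O. Catoni ([2], [20]), the intersection of intervals ([7], [11]), and sums of products of Shiryaev–Roberts type [17]. The lower bound uses the truncated second moment method for sparse mixtures ([4], [8]) and, as in [16], the device of waiting until an algorithm has settled.

Section 2 contains four lemmas, and Section 3 describes the model. Section 4 gives the algorithm and the main theorems for learning with a teacher. Section 5 carries them over to self-learning.

## § 2. Preliminaries.

Let $\{\mathcal F_t\}$ be a filtration, and let $E_{t-1}$ denote conditional expectation given $\mathcal F_{t-1}$. Catoni's function $\psi(y)=\operatorname{sgn}(y)\log(1+|y|+y^2/2)$ is odd, continuous and strictly increasing, and satisfies $e^{\psi(y)}\le1+y+y^2/2$. For finitely many positive weights $f=(f_t)$, let $\hat x(f)$ be the root $x$ of

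$$\sum_t\psi(f_t(Y_t-x))=0 .$$

**LEMMA 1.** *Let $Y_t=c_t+e_t$, where $e_t$ is adapted, $E_{t-1}e_t=0$ and $E_{t-1}e_t^2\le1$. Let the weights $f_t\in(0,r]$ be nonrandom. Then*

$$\min_t(c_t-f_t)\le\hat x(f)\le\max_t(c_t+f_t),$$

*except with probability at most $2\exp\{-(1-r^2)\sum f_t^2/2\}$.*

PROOF. If the right inequality fails, then $\sum\psi(f_t(e_t-f_t))\ge0$. We have

$$E_{t-1}e^{\psi(f_t(e_t-f_t))}\le1-f_t^2+\tfrac12f_t^2(1+f_t^2)\le e^{-(1-r^2)f_t^2/2},$$

so Markov's inequality applies. The other side is symmetric. ∎

In the next lemma all quantities depend on a parameter $\lambda\to\infty$. Every $o(1)$ has a nonrandom bound, uniform in $t$.

**LEMMA 2.** *Let $Z_t$ be finitely many adapted variables with conditional means $\bar z_t=o(1)$ and conditional variances $V_t\le1$. Let $\mu_t>0$ be nonrandom, with $\mu_tZ_t=o(1)$ and $\frac12\sum\mu_t^2=(x+o(1))\lambda$. Put $\ell(a)=\sum\log(1+a\mu_tZ_t)$ and $R=\{\bar z_t\ge\mu_t\text{ for all }t\}$.*

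(i) *For fixed $a>0$, $p\ge0$ and $z$,*

$$P[R,\ \ell(a)\le z\lambda]\le\exp\{(pz-2pax+p(p+1)a^2x+o(1))\lambda\}.$$

*For $a\le1$, $z=a^2x$ and $p=(1-a)/a$, the bound is $\exp\{(-(1-a)^2x+o(1))\lambda\}$.*

(ii) *If $P[R]=1$, $0\le s\le1$ and $\varepsilon>0$, then for large $\lambda$*

$$P[\ell(1+s)\ge((1+s)^2x-\varepsilon)\lambda]\ge e^{-(s^2x+\varepsilon)\lambda}.$$

PROOF. (i) By Taylor's formula,

$$E_{t-1}(1+a\mu_tZ_t)^{-p}\le\exp\{-pa\mu_t\bar z_t+(\tfrac12+o(1))p(p+1)a^2\mu_t^2\}.$$

Divide each $(1+a\mu_tZ_t)^{-p}$ by the right side. The product of these ratios has mean at most one, and Markov's inequality gives the claim.

(ii) Let $\tilde P$ have density $D=\prod(1+y_t)$ with respect to $P$, where $y_t=s\mu_t(Z_t-\bar z_t)=o(1)$. Then $\tilde E_{t-1}Z_t=\bar z_t+s\mu_tV_t$ and $\tilde E_{t-1}Z_t^2\le V_t+o(1)$. Since $s\le1$ and $V_t\le1$,

$$\tilde E_{t-1}\log(1+(1+s)\mu_tZ_t)\ge(1+s)\{1-\tfrac12(1-s)V_t-o(1)\}\mu_t^2\ge\tfrac12\{(1+s)^2-o(1)\}\mu_t^2 .$$

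Also

$$\tilde E_{t-1}\log(1+y_t)=E_{t-1}[(1+y_t)\log(1+y_t)]\le\tfrac12(s^2+o(1))\mu_t^2 .$$

Under $\tilde P$ both logarithms have conditional variance $O(\mu_t^2)$. By Chebyshev's inequality, with $\tilde P$-probability tending to one,

$$\ell(1+s)\ge((1+s)^2x-\varepsilon)\lambda\quad\text{and}\quad\log D\le(s^2x+\varepsilon/2)\lambda .$$

Returning to $P$ proves (ii). ∎

The remaining lemmas solve the variational problem. For $0=x_0<x_1<\dots<x_K$ and $a\in[0,1]^K$, write

$$\Delta_l=x_l-x_{l-1},\qquad I_k=\sum_{l\le k}a_l^2\Delta_l,\qquad m_k=\sum_{l>k}(1-a_l)^2\Delta_l .$$

For a function $a:[0,X]\to[0,1]$, write likewise $I(x)=\int_0^xa^2$ and $m(x)=\int_x^X(1-a)^2$. For $0\le v\le1$, put

$$s(v)=\frac{v^2}{2-v^2},\qquad\beta(v)=\frac{v(2-v)}{2-v^2},\qquad q(v)=v^2-2v+2 .$$

Both $s$ and $\beta$ increase from $0$ to $1$. Direct calculation gives

$$1+\frac{s^2}{\beta^2}=\frac{2q}{(2-v)^2},\qquad 2+2s+\frac{s^2}\beta-\beta=\frac{4q}{(2-v)(2-v^2)},\qquad\frac{d\beta}{dv}=\frac{2q}{(2-v^2)^2}, \tag{2.1}$$

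$$(\beta+s)^2=2s(1+s),\qquad1+s-\beta=\frac q{2-v^2},\qquad\frac{ds}{dv}=\frac{4v}{(2-v^2)^2}. \tag{2.2}$$

**LEMMA 3.** *Suppose that $x_K>\Gamma(1+4\max_l\Delta_l)$. Then there is $\varepsilon>0$ such that every $a\in[0,1]^K$ satisfies either*

$$I_K\ge1+5\varepsilon, \tag{2.3}$$

*or, for some $0\le k<K$ and $0\le s\le1$,*

$$m_k-s^2x_k\ge5\varepsilon\quad\text{and}\quad m_k+I_k+(1+2s)x_k\ge1+5\varepsilon. \tag{2.4}$$

PROOF. By compactness, it suffices to show that the continuous function

$$\max\Big\{I_K-1,\ \max_{k,s}\min\{m_k-s^2x_k,\ m_k+I_k+(1+2s)x_k-1\}\Big\}$$

is positive at every $a$. Suppose that it is not positive at some $a$. Regard $a$ as a step function on $[0,X]$, where $X=x_K$, and put $B=1+4\max\Delta_l$.

The function $m(x)+I(x)+(1+2s)x$ has derivative $2a+2s\le4$, and $m(x)-s^2x$ is nonincreasing. Comparing $x$ with the preceding partition point, we obtain

$$m(x)+I(x)+(1+2s)x\le B\quad\text{whenever }0\le s\le1,\ s^2x<m(x). \tag{2.5}$$

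Also $I(X)\le B$. We shall derive the contradiction $X\le\Gamma B$.

If $m(0)=0$, then $X=I(X)\le B$. Otherwise, let $x_*$ be the first zero of $m$, and put $G=B-m-I+x$. Then $G'=2(1-a)$. Since $a=1$ beyond $x_*$,

$$G(x_*)\ge I(X)-I(x_*)+x_*=X .$$

Let $\xi\in(0,x_*)$ satisfy $m(\xi)=\xi$. On $[\xi,x_*)$ define $v(x)$ by $s(v)^2=m(x)/x$. This function is continuous and piecewise smooth, and it decreases from $1$ towards $0$. With $s=s(v(x))$ and $\beta=\beta(v(x))$, put

$$W=G+m/\beta-\beta x .$$

By (2.5) and continuity in $s$, we have $G\ge2(1+s)x$. Hence

$$W\ge(2+2s+s^2/\beta-\beta)x>0 .$$

On the other hand,

$$W'=-\frac{(1-a-\beta)^2}{\beta}-\Big(\frac m{\beta^2}+x\Big)\beta'\le\Big(1+\frac{s^2}{\beta^2}\Big)x\,|\beta'| .$$

These two inequalities and (2.1) give

$$(\log W)'\le\frac{q\,|v'|}{(2-v)(2-v^2)}=\Big(\frac2{2-v^2}-\frac1{2-v}\Big)|v'| .$$

The integral of the last bracket over $[0,1]$ is $\sqrt2\log(1+\sqrt2)-\log2=\log\Gamma$. Finally, $W(\xi)=B-I(\xi)\le B$, and $W(x)\to G(x_*)$ as $x\uparrow x_*$. Thus $X\le\Gamma B$. ∎

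Define the continuous function

$$F(m,y)=\begin{cases}2(m+y),&m\ge y,\\(\sqrt m+\sqrt y)^2,&m\le y.\end{cases}$$

**LEMMA 4.** *For $0<X<\Gamma$, there are a partition with $x_K=X$ and a vector $a\in[0,1]^K$ with $a_K=1$ such that*

$$I_{k-1}+F(m_{k-1},y_k)<1\qquad(1\le k\le K), \tag{2.6}$$

*where $y_k=x_k+\Delta_k$ for $k<K$, and $y_K=\Delta_K$.*

PROOF. Put

$$x(v)=\frac14\exp\int_v^1\frac{4r\,dr}{(2-r^2)q(r)} .$$

The integrand equals $(2r+2)/(2-r^2)+(2r-2)/q(r)$, so $x(0)=\Gamma/2$. Define a continuous function $a$ on $[0,\Gamma]$ by

$$a=0\ \text{ on }[0,\tfrac14],\qquad a(x(v))=1-\beta(v),\qquad a=1\ \text{ on }[\Gamma/2,\Gamma].$$

On the middle interval, (2.2) gives $x\,ds/dx=\beta-1-s$, and then

$$(s^2x)'=-\beta^2,\qquad((1+s)^2x)'=-(1-\beta)^2 .$$

Since $m(\Gamma/2)=0$ and $I(1/4)=0$, we have $m=s^2x$ and $I=1-(1+s)^2x$ there. Consequently $m=\frac12-x$ and $I=0$ on $[0,\frac14]$. Therefore

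$$I(x)+F(m(x),x)=1\qquad(0\le x\le\Gamma/2).$$

Rescale $[0,\Gamma]$ to $[0,X]$. By homogeneity, the right side becomes $X/\Gamma<1$. Take $[X/2,X]$ as the last interval, so that $y_K=x_{K-1}$. Partition $[0,X/2]$ finely and approximate $a$ by a step function. As the mesh tends to zero, the left sides of (2.6) tend uniformly to $X/\Gamma$. ∎

## § 3. The model and the Bayes decision function.

At instant $n$ a pattern $x^n$ is drawn together with its category $\theta^n$. Let $\mathcal F_n$ be generated by the first $n$ pairs, and let $p_n(x,\theta)$ be the conditional density of the $n$-th pair given $\mathcal F_{n-1}$. For two categories, the Bayes rule decides by the sign of $D_n(x)=p_n(x,\theta_1)-p_n(x,\theta_2)$.

As in [18], we approximate $D_n$ in the span of finitely many orthonormal functions $\varphi_j^{(n)}$. The least squares coefficients are

$$c_{j,n}=\int D_n\varphi_j^{(n)}dx=E_{n-1}Y_{j,n},\qquad Y_{j,n}=\pm\varphi_j^{(n)}(x^n),$$

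with the plus sign when $\theta^n=\theta_1$. The squared $L^2$ error in estimating this approximation is the sum of the squared errors of its coefficients. We therefore fix $j$ and omit it.

Put $e_n=Y_n-c_n$. For $L>0$ and $0<\omega<3/2$, consider the following conditions.

(A1) $E_{n-1}e_n^2\le\sigma^2$.

(A2) $E_{n-1}[e_n^2\log(1+|e_n|)]$ is bounded by a constant, which need not be known.

(A3) $|c_{n+1}-c_n|\le\delta_n$, where $\delta_n=Ln^{-\omega}$.

Let $\mathcal P(L,\omega)$ be the class of sequences satisfying these conditions almost surely for all $n$. Let $\mathcal P_0(L,\omega)$ be the subclass in which the $c_n$ are nonrandom. It contains all members of $\mathcal P(L,\omega)$ with independent outcomes.

An *algorithm* computes $\hat c_n$ measurably from the observations up to instant $n$, possibly with independent randomization. Its error is $u_n=\hat c_n-c_n$. It is *adaptive* if $u_n=O(h_n)$ almost surely for every $(L,\omega)$ and every member of $\mathcal P(L,\omega)$.

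For the lower bounds we use the following *normal model*. On the pattern space $(0,\sigma^{-2})$ take $\varphi(x)=\sigma\Phi^{-1}(\sigma^2x)$, where $\Phi$ is the standard normal distribution function. Then $\int\varphi^2dx=1$. Let $Y_n$ be conditionally $N(c_n,\sigma^2)$, with $c_n$ a function of $Y_1,\dots,Y_{n-1}$. Choose the categories by independent fair coins, and put $x^n=\varphi^{-1}(\pm Y_n)$ with the corresponding sign. The training sequence is then equivalent to $\{Y_n\}$ with an independent randomization, and (A1), (A2) hold.

In all constructions and proofs we divide by $\sigma$, and so take $\sigma=1$. We write

$$\nu=1-2\omega/3,\qquad\lambda_n=\nu\log n,\qquad w_n=h_n/\delta_n .$$

Then $w_n=n^{1-\nu+o(1)}$ and $h_n^2w_n=6\lambda_n$. In particular, for fixed $\kappa>0$,

$$\tfrac12\sum_{1\le j\le\kappa w_n}(\delta_nj)^2\sim\kappa^3\lambda_n. \tag{3.1}$$

## § 4. Adaptive learning with a teacher.

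Fix $\zeta>0$ and finitely many prescribed pairs $(L,\omega)$ with distinct exponents. We construct the algorithm in three steps.

**First step: an initial estimate.** At instant $n$, consider the integers $k$ with $32\log n\le k\le n/2$. Put $r_k=(8\log n/k)^{1/2}$, and let $\hat x_k$ be the estimate of Lemma 1 with weight $r_k$ on each of the last $k$ observations. Intersect the intervals $[\hat x_k-2r_k,\hat x_k+2r_k]$ in increasing order of $k$. The initial estimate is the midpoint of the last nonempty intersection, or zero if there is no such $k$.

**Second step: a correction for one pair $(L,\omega)$.** Its input is a sequence of estimates $b_n$.

*Parameters.* For $0<\eta<1/4$, put

$$\Delta_l=3\eta^3l^2,\qquad x_k=\sum_{l\le k}\Delta_l,\qquad K=\lceil(\Gamma^{1/3}+\zeta/2)/\eta\rceil,\qquad K'=\lceil1/\eta\rceil .$$

Since $x_k>(k\eta)^3$ for $k\ge1$, we can take $\eta$ so small that Lemma 3 applies and

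$$(K+6)\eta\le\Gamma^{1/3}+\zeta,\qquad(K'+6)\eta\le1+\zeta. \tag{4.1}$$

Take $\varepsilon\le1$ from Lemma 3, decreasing it if necessary so that $x_{K'}>1+2\varepsilon$. Take an integer $Q\ge2x_K/\varepsilon$, and put $C=5/\sqrt\nu$.

*Stakes.* To each $a\in\{0,1/Q,\dots,1\}^K$ assign a vector $g$, called its stake. If (2.3) holds, let $g=(a_ll\eta)_{l\le K}$. Otherwise choose $(k,s)$ satisfying (2.4), and let

$$g=\big(a_1\eta,\ 2a_2\eta,\dots,ka_k\eta,\ (1+s)k\eta,\ (1+s)(k-1)\eta,\dots,(1+s)\eta\big),$$

which is empty if $k=0$. We also include the stake $(l\eta)_{l\le K'}$.

*Cells and windows.* Let $n_{i+1}=n_i+\lceil\eta w_{n_i}\rceil$, where $\sqrt{\log n_1}\ge4K\eta$. Then $\log i\sim\lambda_{n_i}$. The intervals $(n_i,n_{i+1}]$ are called cells. Window $i$ consists of the $2K$ cells following $n_i$.

Within window $i$, write $h=h_{n_i}$. Let $Z_t$ be the point of $[-\tau,\tau]$ nearest to $Y_t-b_{n_i}$, where $\tau=1/(h\sqrt{\log n_i})$. For a stake $g$, put

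$$M_i^\pm(g)=\prod_l\ \prod_{t\text{ in the }l\text{-th cell}}(1\pm g_lhZ_t).$$

All factors are positive.

*Alarms.* An alarm occurs at instant $n$ in either of two cases:

(a) $n$ lies in some window $i$, and $|b_n-b_{n_i}|>\eta h_{n_i}$;

(b) $n=n_{i+d}$ and $\sum_{j\le i}M_j^\pm(g)>i^{1+\varepsilon}$, for some $i$, some sign and some stake $g$ of length $d$.

*Output.* For $n\in(n_i,n_{i+1}]$, let $\tilde c_n=\hat x(f)$, using the positive numbers among

$$f_t=(1+\eta)h_{n_i}-\sum_{j=t}^{n_i-1}\delta_j\qquad(t\le n_i).$$

If there is no alarm in $[\sqrt n,n]$, the output is $b_n$. Otherwise it is the point of $[b_n-(C+2)h_n,\ b_n+(C+2)h_n]$ nearest to $\tilde c_n$.

**Third step: composition.** Starting from the initial estimate, apply the corrections for the prescribed pairs in decreasing order of $\omega$. Each output is the input of the next correction, and the last output is $\hat c_n$.

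**THEOREM 4.1.** *This algorithm has the following properties.*

(i) *Suppose that, almost surely,* (A1) *holds for all large $n$ and $(c_{n+1}-c_n)\log n\to0$. Then $u_n\to0$ almost surely.*

(ii) *The algorithm is adaptive.*

(iii) *For each prescribed pair and each member of $\mathcal P(L,\omega)$,*

$$P\big[\limsup|u_n|/h_n\le\Gamma^{1/3}+\zeta\big]=1 .$$

(iv) *For each prescribed pair and each member of $\mathcal P_0(L,\omega)$,*

$$P\big[\limsup|u_n|/h_n\le1+\zeta\big]=1 .$$

PROOF. *1. The initial estimate.* Denote it here by $b_n$, and put $d_n(k)=\max_{0\le j<k}|c_n-c_{n-j}|$. Since $r_k\le1/2$, the exceptional probability in Lemma 1 is at most $2n^{-3}$. Hence, almost surely, for all large $n$ and all admissible $k$,

$$|\hat x_k-c_n|\le r_k+d_n(k).$$

If (A1) holds only eventually, the same conclusion follows by applying the lemma to $e_t1\{E_{t-1}e_t^2\le1\}$, since only instants $t>n/2$ are used.

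If $d_n(k)\le r_k$, then $c_n$ belongs to all the intervals with index at most $k$, and so $|b_n-c_n|\le4r_k$. Under the hypothesis of (i), take $k=\lceil A\log n\rceil$ with $A$ arbitrarily large. This gives $b_n-c_n\to0$. Each correction changes its input by at most $(C+2)h_n\to0$, so (i) follows.

Under (A3), take $k=\lfloor w_n\rfloor$. Then $d_n(k)\le(1+o(1))h_n$ and $r_k\sim2h_n/\sqrt{3\nu}$, so

$$\limsup|b_n-c_n|/h_n\le8/\sqrt{3\nu}<C. \tag{4.2}$$

In particular, the initial estimate is adaptive.

In parts 2–5 we study one correction, whose input is adaptive and satisfies (4.2) on $\mathcal P(L,\omega)$.

*2. Two preliminary estimates.* On $\mathcal P(L,\omega)$, Lemma 1 and (3.1) show that the value of $\tilde c$ on the cell $(n_i,n_{i+1}]$ is within $(1+\eta)h_{n_i}$ of $c_{n_i}$, except with probability at most $i^{-(1+\eta)^3+o(1)}$. These probabilities are summable. Across one cell, $c$ changes by at most $(\eta+o(1))h$. Thus, almost surely,

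$$\limsup|\tilde c_n-c_n|/h_n\le1+2\eta. \tag{4.3}$$

By (4.2) and (4.3), the output equals $\tilde c_n$ at every large $n$ with an alarm in $[\sqrt n,n]$. The bounds in (iii) and (iv) therefore hold along these instants.

Next suppose that $|c_{n_i}-b_{n_i}|\le Ch$. Then $c_t-b_{n_i}=O(h)$ throughout window $i$. Writing $\bar z_t=E_{t-1}Z_t$, we obtain from (A2), for large $i$,

$$|\bar z_t-(c_t-b_{n_i})|\le E_{t-1}\big[|e_t|1\{|e_t|>\tau/2\}\big]=O\Big(\frac1{\tau\log\tau}\Big)=o(h). \tag{4.4}$$

Moreover $hZ_t=o(1)$. The conditional variance of $Z_t$ is at most one, because truncation is a contraction. Thus Lemma 2 is available in such a window.

*3. The correction preserves adaptivity.* For sequences with drift exponent $\omega'\le\omega$, a change of $O(h_n)$ does not affect the required order. Let $\omega'>\omega$. Then $b_n-c_n=o(h_n)$ almost surely, and $c$ changes by $o(h)$ over a window. Hence there are only finitely many alarms (a).

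Fix a stake and a sign, and divide $M_i^\pm(g)$ by $\prod(1\pm g_lh\bar z_t)$. The quotient $\bar M_i$ has mean one, so $\sum i^{-1-\varepsilon/2}\bar M_i<\infty$ almost surely. By (4.4), $\bar z_t=o(h)$, so the divisor is $i^{o(1)}$. It follows that $\sum_{j\le i}M_j^\pm(g)=o(i^{1+\varepsilon})$.

Thus there are also only finitely many alarms (b). The output eventually equals the input.

*4. Instants without a recent alarm, on $\mathcal P(L,\omega)$.* We bound $c_n-b_n$ from above. The opposite bound follows in the same way from $M^-$.

Let $J$ be a large power of two, and consider the windows with $J\le i<2J$. Put $\lambda=\log J$, and let $T$ be the first alarm at or after $n_J$. For window $i$, define

$$R_l=\{c_t-b_{n_i}\ge(l+2)\eta h\text{ throughout its }l\text{-th cell}\}.$$

Suppose that $n$ lies in its $(K+1)$-th cell, that there is no alarm in $[\sqrt n,n]$, and that $c_n-b_n>(K+6)\eta h$. Since $n_J\ge\sqrt n$, we have $T>n$. The absence of alarm (a) gives $c_n-b_{n_i}>(K+5)\eta h$. By (A3) and (4.2), for large $J$,

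$$T>n_{i+K},\qquad|c_{n_i}-b_{n_i}|\le Ch,\qquad R_1,\dots,R_K\text{ hold}. \tag{4.5}$$

We show that (4.5) occurs for only finitely many $i$.

For $l\le K$, let the *type* of the $l$-th cell be the largest $a_l\in\{0,1/Q,\dots,1\}$ such that

$$\sum_{t\text{ in the cell}}\log(1+a_ll\eta hZ_t)\ge a_l^2\Delta_l\lambda .$$

The value zero always qualifies. Fix a vector $a$ of types, with stake $g$. Let $G_{i,k}\in\mathcal F_{n_{i+k}}$ be the event that $T>n_i$, that $|c_{n_i}-b_{n_i}|\le Ch$, and that for each $l\le k$ the event $R_l$ holds and the $l$-th type is $a_l$. Put

$$\Pi_k=\sum_{J\le i<2J}P[G_{i,k}] .$$

If $a$ satisfies (2.3), then $M_i^+(g)\ge J^{1+5\varepsilon}$ on $G_{i,K}$. An alarm occurs at $n_{i+K}$, so (4.5) is impossible with this type. Otherwise, let $(k,s)$ be the pair used to define $g$. We need three estimates.

First, apply Lemma 2(i) conditionally to each cell $l>k$ with $a_l<1$, taking $\mu_t=l\eta h$ and $x=\Delta_l$. The inequality defining the type fails at $a_l+1/Q$. Hence the conditional probability of $R_l$ and of type $a_l$ is at most $J^{-(1-a_l-1/Q)^2\Delta_l+o(1)}$. Since $2x_K/Q\le\varepsilon$,

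$$\Pi_K\le\Pi_kJ^{-m_k+\varepsilon+o(1)}. \tag{4.6}$$

Secondly, the target cannot return at once. On $G_{i,k}$, conditions (A3) and (4.4) force $\bar z_t\ge(k+1-l)\eta h$ in cell $k+l$, for $1\le l\le k$, whatever happens after $n_{i+k}$. Apply Lemma 2(ii) to these cells, with these lower bounds as $\mu_t$ and with $x=x_k$. Writing $z=I_k+(1+s)^2x_k-\varepsilon$, we obtain

$$P[M_i^+(g)\ge J^z\mid\mathcal F_{n_{i+k}}]\ge J^{-s^2x_k-\varepsilon}\quad\text{on }G_{i,k}. \tag{4.7}$$

For $k=0$ this is trivial.

Thirdly, at most $2K$ indices satisfy $n_i<T\le n_{i+2K}$. By (b), the products $M_i^+(g)$ with $J\le i<2J$ and $n_{i+2K}<T$ have sum at most $(2J)^{1+\varepsilon}$. Therefore, on every sample path,

$$\#\{J\le i<2J:\ T>n_i,\ M_i^+(g)\ge J^z\}\le2K+4J^{1+\varepsilon-z}. \tag{4.8}$$

Take expectations in (4.8) and combine the result with (4.6) and (4.7). By (2.4),

$$\Pi_K\le J^{-m_k+s^2x_k+2\varepsilon+o(1)}+J^{1-m_k-I_k-(1+2s)x_k+4\varepsilon+o(1)}\le J^{-\varepsilon+o(1)} .$$

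This is summable over powers of two, and there are finitely many types. By the Borel–Cantelli lemma, (4.5) occurs only finitely often. With (4.1) and part 2, this proves the bound in (iii) for the output of the correction.

*5. Instants without a recent alarm, on $\mathcal P_0(L,\omega)$.* We now have to exclude (4.5) with $K'$ in place of $K$. Since the $c_t$ are nonrandom, all the events $R_l$ of window $i$ belong to $\mathcal F_{n_i}$. Let $i^*$ be the first index in $[J,2J)$, if there is one, for which $|c_{n_i}-b_{n_i}|\le Ch$ and $R_1,\dots,R_{K'}$ hold. Then $\{i^*=i\}\in\mathcal F_{n_i}$.

Apply Lemma 2(i) conditionally to the stake $g=(l\eta)_{l\le K'}$, with $a=1$, $x=x_{K'}$ and $z=1+2\varepsilon$. The exponent $p\{1+2\varepsilon-(1-p)x_{K'}\}$ is negative for small $p>0$. Thus, except with a probability summable over powers of two $J$, either $i^*$ does not exist or $M_{i^*}^+(g)>J^{1+2\varepsilon}$. In the second case $T\le n_{i^*+K'}$. Either case excludes the event in question for all $J\le i<2J$. This proves the bound in (iv) for the output.

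*6. Composition.* Consider the correction for a prescribed pair. By induction and part 3, its input is adaptive. The earlier corrections have larger exponents and change the initial estimate by $o(h_n)$, so the input also satisfies (4.2). Parts 2–5 therefore apply. The later corrections have smaller exponents. By part 3, they eventually leave their inputs unchanged on $\mathcal P(L,\omega)$. This proves (ii)–(iv). ∎

The next theorem shows that neither constant can be lowered.

**THEOREM 4.2.** *Fix $L>0$, $0<\omega<3/2$ and any algorithm. In the normal model the following hold.*

(i) *For every $0<\kappa<1$, there is an independent sequence in $\mathcal P_0(L,\omega)$ for which $\limsup|u_n|/h_n\ge\kappa$ almost surely.*

(ii) *Suppose that $\hat c_n=o(h_n)$ almost surely when the $Y_n$ are independent $N(0,\sigma^2)$. Then there is a sequence in $\mathcal P(L,\omega)$ for which $\limsup|u_n|/h_n\ge\Gamma^{1/3}$ almost surely.*

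Every adaptive algorithm satisfies the hypothesis of (ii), since zero drift obeys (A3) with any exponent in $(\omega,3/2)$. Thus Theorems 4.1 and 4.2, together with (4.3), give all four entries of the table in § 1.

PROOF. (i) Divide time into consecutive intervals, the one following instant $n$ having length $2t$, where $t=\lceil\kappa w_n\rceil$. On it put

$$c_{n+j}=\pm\delta_{n+2t}\min(j,2t-j),$$

with an independent fair sign for each interval. Then $|c_{n+t}|\sim\kappa h_n$.

On the first half of the $i$-th interval the two possible mean vectors are $\pm f$, where $\|f\|^2/2\sim\kappa^3\log i$ by (3.1). Condition on the preceding intervals and on the randomization. By the Neyman–Pearson lemma, $\hat c_{n+t}$ fails to have the sign of $c_{n+t}$ with conditional probability at least $\Phi(-\|f\|)=i^{-\kappa^3+o(1)}$. By the conditional Borel–Cantelli lemma, this happens infinitely often almost surely. Fubini's theorem allows us to fix the signs.

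(ii) *1. A period of attempts.* Fix $X<\Gamma$, and take $K,x_k,a_k,y_k$ from Lemma 4. For large $N$, put

$$N'=N+\lfloor N/\log N\rfloor,\qquad\delta=\delta_{N'},\qquad\lambda=\lambda_N,\qquad t_k=\lfloor x_k^{1/3}w_N\rfloor .$$

The period $(N,N']$ contains $S=\lfloor(N'-N)/(2t_K)\rfloor=e^{(1+o(1))\lambda}$ disjoint slots of length $2t_K$. Independently in each slot, we make an *attempt* with a probability $\pi$ specified below. Outside the attempts, $c=0$. The noise is independent standard normal throughout.

Number the instants of a slot by $j=1,\dots,2t_K$. In an attempt the target rises as $c_j=\delta j$. Stage $k$ consists of the instants $t_{k-1}<j\le t_k$. Summing over this stage, put

$$U_k=\sum\delta jY_j,\qquad d_k^2=\sum(\delta j)^2\sim2\Delta_k\lambda .$$

After stage $k<K$, the rise continues if and only if

$$|U_k-a_kd_k^2|\le d_k. \tag{4.9}$$

After stage $K$ it always ends, and we then call $t_K$ a *summit*. If the rise ends after stage $k$, the target returns as $c_j=\delta(2t_k-j)_+$. This process satisfies (A3), and its height at a summit is $(X^{1/3}+o(1))h_N$.

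Given that stage $k$ is reached, $U_k$ is $N(d_k^2,d_k^2)$. So (4.9) has probability $\exp\{(-(1-a_k)^2\Delta_k+o(1))\lambda\}$, and an attempt reaches a summit with probability $p=e^{(-m_0+o(1))\lambda}$. Choose

$$\pi=\frac\lambda{Sp}=e^{(m_0-1+o(1))\lambda}.$$

By (2.6), $m_0<1$, so $\pi\to0$. The probability of no summit in the period is at most $e^{-\lambda}$.

*2. The attempts cannot be detected before the first summit.* Consider an auxiliary process, with the same coins and noise, in which the target drops to zero immediately after each summit. It violates (A3), but it agrees with the actual process up to and including the first summit. We claim that the total variation distance between its observations and independent $N(0,1)$ observations tends to zero.

Let $E_0$ denote expectation under the latter law on one slot. Relative to this law, the auxiliary observations in a slot have density $1-\pi+\sum_{k=1}^K\rho_k$, where $\rho_k$ corresponds to attempts whose rise ends after stage $k$. We have $\rho_k\le H_k\Lambda_k$, where

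$$H_k=\pi\prod_{l<k}e^{U_l-d_l^2/2}\,1\{|U_l-a_ld_l^2|\le d_l\},$$

and $\Lambda_k$ is the normal likelihood ratio of the remaining mean vector. This vector is nonrandom. It consists of stage $k$ and, if $k<K$, the return. Half its squared norm, denoted by $A$, is $(y_k+o(1))\lambda$. The factors $H_k$ and $\Lambda_k$ depend on disjoint coordinates.

Write $m=m_{k-1}$, $I=I_{k-1}$ and $y=y_k$. Since $2a_l-1=a_l^2-(1-a_l)^2$,

$$E_0H_k=e^{(m-1+o(1))\lambda},\qquad H_k\le e^{(m+I-1+o(1))\lambda}. \tag{4.10}$$

We find events $B_k$ such that

$$S\,E_0[\rho_k1_{B_k^c}]\to0,\qquad S\,E_0[\rho_k^21_{B_k}]\to0. \tag{4.11}$$

If $m\ge y$, take the whole space. Since $E_0\Lambda_k^2=e^{2A}$, the second quantity is at most $e^{(2m+I+2y-1+o(1))\lambda}$. This tends to zero by (2.6).

If $m<y$, take $\sqrt{m/y}<s<1$ and $B_k=\{\Lambda_k\le e^{(1+2s)A}\}$. The normal tail bound gives $E_0[\Lambda_k1_{B_k^c}]\le e^{-s^2A}$. With (4.10), this proves the first limit. Further,

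$$E_0[\Lambda_k^21_{B_k}]\le e^{(1-s)(1+2s)A}E_0\Lambda_k^{1+s}=e^{(1+2s-s^2)A}.$$

The second quantity in (4.11) is therefore at most

$$\exp\{(2m+I-1+(1+2s-s^2)y+o(1))\lambda\}.$$

As $s\downarrow\sqrt{m/y}$, the coefficient of $\lambda$ tends to $I+(\sqrt m+\sqrt y)^2-1$, which is negative by (2.6). A suitable fixed $s$ thus gives (4.11).

Now replace the slot density by the density

$$1+\sum_k\big(\rho_k1_{B_k}-E_0[\rho_k1_{B_k}]\big).$$

By (4.11), this changes the law by $o(1/S)$ in total variation, and the new law has chi-square divergence $o(1/S)$ from the standard normal law. The $S$ slots are independent, and $(1+o(1/S))^S-1\to0$. The claim follows.

*3. Infinitely many periods.* Let $X_r\uparrow\Gamma$. We choose disjoint periods successively, using $X_r$ in the $r$-th and putting $c=0$ between them.

Suppose that $r-1$ periods have been chosen. If $c=0$ forever afterwards, the law of the observations is absolutely continuous with respect to that of independent $N(0,1)$ variables. Hence $\hat c_n=o(h_n)$ almost surely under this law. Choose the start $N$ of the next period so large that all of the following hold:

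- Under the law just described, $|\hat c_n|\le h_n/r$ for all $n>N$, except with probability $2^{-r}$.
- The total variation distance in part 2 is at most $2^{-r}$.
- The probability of no summit is at most $2^{-r}$.
- At any summit $n$, we have $c_n\ge(X_r^{1/3}-1/r)h_n$.

The new period is independent of the earlier observations. So, for the auxiliary process, $|\hat c_n|\le h_n/r$ throughout the period, except with probability $2\cdot2^{-r}$. The actual process gives the same estimate at the first summit. Thus, except with probability $3\cdot2^{-r}$, the period contains an instant with

$$|u_n|\ge(X_r^{1/3}-2/r)h_n .$$

By the Borel–Cantelli lemma, $\limsup|u_n|/h_n\ge\Gamma^{1/3}$ almost surely. By Fubini's theorem we can fix the slots in which attempts are made. Then $c_n$ is a function of the preceding observations, as the normal model requires. ∎

**EXAMPLE 4.1.** Let the two categories have fixed densities $f_1,f_2$, with $\int\varphi^2\log(1+|\varphi|)f_i\,dx<\infty$. Let the conditional probability $q_n$ of the first category be any function of the history with $|q_{n+1}-q_n|\le An^{-1/2}$. The main theorem of [18] does not admit this drift bound. Conditions (A1)–(A3) hold with

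$$\omega=\tfrac12,\qquad\sigma^2=\max_i\int\varphi^2f_i\,dx,\qquad L=A\Big|\int\varphi(f_1+f_2)\,dx\Big| .$$

Suppose that $L>0$, prescribe this pair, and take $\zeta$ small. Since $(4\Gamma)^{1/3}<1.91$, almost surely for all large $n$,

$$|u_n|\le1.91\,(\sigma^2Ln^{-1/2}\log n)^{1/3}.$$

If the $q_n$ are nonrandom, the same algorithm satisfies this bound with $1.59$ in place of $1.91$.

## § 5. Adaptive self-learning.

Suppose now that there are finitely many categories and that they are not disclosed. As in [18], the function to be approximated is the conditional pattern density $p_n(x)=\sum_\theta p_n(x,\theta)$. Its coefficient with respect to $\varphi^{(n)}$ is

$$c_n=\int p_n\varphi^{(n)}dx=E_{n-1}Y_n,\qquad Y_n=\varphi^{(n)}(x^n).$$

We define the classes $\mathcal P$, $\mathcal P_0$ and adaptivity by means of these variables. In the normal model we now put $x^n=\varphi^{-1}(Y_n)$ and draw the categories independently of the patterns.

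**THEOREM 5.1.** *With these definitions, Theorems 4.1 and 4.2 hold for self-learning under the same hypotheses. In particular, for each $L>0$ and $0<\omega<3/2$, the infimum over adaptive algorithms of the worst almost sure value of $\limsup|u_n|/h_n$ is $1$ on $\mathcal P_0(L,\omega)$ and $\Gamma^{1/3}$ on $\mathcal P(L,\omega)$.*

PROOF. The algorithm uses only the $Y_n$, which are observable without a teacher. The proof of Theorem 4.1 applies to any filtration to which they are adapted, so the undisclosed categories may be included in $\mathcal F_n$. In the normal model, observing the patterns is equivalent to observing the $Y_n$. The proof of Theorem 4.2 therefore also applies. ∎
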